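# Near-Optimal Validation Pools for Self-Improving Agents That See Every Evaluated Task but Have Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving agent learns from the tasks on which its updates are validated, so a reused validation pool becomes biased. The TRUST gate of Gao, Qi and Cui (2026) controls the false evolution rate (FER) if a bound on this bias is known. We replace that hypothesis with a limit on memory. The proposer sees every evaluated task and when it was last used, but carries at most $s$ bits between rounds. The gate observes only scores and may privately rerun earlier candidates.

Consider $T$ rounds, a loss tolerance $\varepsilon\le1/32$ and a level $q\le1/20$, and let $m=\min\{s,T\}$. We require that both the FER and the expected fraction of rounds with a rejected improvement be at most $q$. Up to factors polylogarithmic in $Ts/(q\varepsilon)$, the optimal pool size is

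$$
\min\left\{\frac m{\varepsilon^2},\ \frac{\sqrt{s/q}}{\varepsilon^2}+\frac{\sqrt{sm}}{\varepsilon}\right\}.
$$

If the familywise error rate replaces the FER, the optimal size is $m/\varepsilon^2$, up to such factors. FER control can therefore be polynomially cheaper: $\varepsilon^{-3}$ tasks against $\varepsilon^{-4}$ when $s=T=\varepsilon^{-2}$ and $q$ is fixed. Our gate learns its reuse correction from random audits. On runs long enough to exhaust the pool, no choice of TRUST's scalar correction gives this saving.

## 1 Introduction

In recursive self-improvement (RSI), a proposer edits an agent and a gate decides whether to keep each edit. The gate compares the candidate with the incumbent on validation tasks, and the results are often returned to the proposer for diagnosis. After enough rounds the proposer has seen the whole pool. A candidate can then look good because it was built from the tasks used to judge it.

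Gao, Qi and Cui (2026) proposed to control the *false evolution rate*, the expected share of accepted updates that lose at least $\varepsilon$. They argue that controlling the familywise error rate (FWER) is too conservative when validation data are scarce. Their gate, TRUST, handles reuse through a parameter $\beta$ that is assumed to bound the optimism of reused tasks. They leave open how to obtain this correction from data.

Two questions follow. How many tasks does a gate need when the bias must be accounted for rather than assumed? And does FER control save data? With fresh tasks in every round, a union bound gives FWER control for a factor of $\log T$, so there is little to save.

We answer both questions, up to logarithmic factors, for gates that observe only scores and proposers with bounded memory. A frozen language model with a finite context and a finite harness is such a proposer, however powerful its reasoning.

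**Our contributions.** Throughout, every evaluated task is reported to an $s$-bit proposer, and the gate may reject an improvement in at most a fraction $q$ of rounds in expectation.

(a) We construct a gate, Reweighted Evaluation with LAYered audits (RELAY), that learns a task-dependent reuse correction by privately rerunning earlier candidates. For $q\ge1/s$ it controls FER uniformly over time with $\widetilde O(\sqrt{s/q}/\varepsilon^2+\sqrt{sm}/\varepsilon)$ tasks. Once $T\ge s$, the horizon enters only through logarithms.

(b) We prove lower bounds for all score-only gates that determine the optimal pool size in all four parameters $s,T,\varepsilon,q$, for $\varepsilon\le1/32$ and $q\le1/20$. FWER control needs $\widetilde\Theta(m/\varepsilon^2)$ tasks. For $T\ge s\ge1/q$, the ratio between the two sizes is $\min\{\sqrt{sq},1/\varepsilon\}$, up to logarithms.

(c) We show that a gate that exposes its entire pool in the first half of the run needs $\widetilde\Omega(s/\varepsilon^2)$ tasks, once $s$ exceeds a logarithmic threshold. On long runs this includes TRUST with any $\beta$.

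## 2 Related Work

**Statistical gates for self-improvement.** PACE tests each update separately (Shawn, 2026). SGM (Wu et al., 2025) and TAME (Hamm and Zhang, 2026) give guarantees over a whole run. TRUST adapts the false discovery rate of Benjamini and Hochberg (1995). REUSE (Sun et al., 2026) controls FWER on a reused pool, but shows the proposer nothing except the decisions. We keep TRUST's setting, in which evaluated tasks are revealed.

**Adaptive data analysis.** The description-length argument of Dwork et al. (2015) shows that $\widetilde O(s/\varepsilon^2)$ tasks suffice against an $s$-bit proposer. Together with fresh sampling, it gives the best bound we know of from earlier work for our model. Zrnic and Hardt (2019) study analysts with restricted dependence on their history. Dinur et al. (2023) bound the memory of the mechanism instead of the analyst. Wei et al. (2026) correct contaminated scores by deliberately spiking the training data.

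The closest technique is that of Gribelyuk et al. (2026), who answer $k$ adaptive queries on a *hidden* sample of size $\widetilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$. We take three ideas from them: a hierarchy of reweighted samples, corrections that move two neighboring levels toward each other, and a potential shared across levels. Their analysis uses differential privacy and consults every level on every query. Neither is available when consulting a sample reveals it. We use random audits, a replay argument based on memory, and a reduction from rare errors to FER.

**Lower bounds.** Restricting a gate to scores follows the natural mechanisms of Hardt and Ullman (2014). Our first attack is related to the boosting attack of Blum and Hardt (2015). It uses bucketed counters (Charikar et al., 2002) and the standard fact that a posterior draw is exchangeable with the true parameter; Jung et al. (2020) use a similar resampling identity for upper bounds. Our second attack uses a filter of Bloom (1970).

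## 3 Problem Formulation

Tasks have an unknown distribution $\mathcal D$. Running a solver $\theta$ on a task gives a possibly random score in $[0,1]$, with population mean $J(\theta)$. The pool consists of $N\ge1$ independent tasks from $\mathcal D$.

In round $t\le T$, the proposer submits $\widetilde\Theta_t$ against the incumbent $\Theta_{t-1}$. The gate sets $A_t=1$ to install the candidate and $A_t=0$ to keep the incumbent. Let $\Delta_t=J(\widetilde\Theta_t)-J(\Theta_{t-1})$. The numbers of acceptances, harmful acceptances and missed improvements are

$$
R_t=\sum_{r\le t}A_r,\qquad F_t=\sum_{r\le t}A_r\mathbf 1\{\Delta_r\le-\varepsilon\},\qquad M_t=\sum_{r\le t}(1-A_r)\mathbf 1\{\Delta_r>0\}.
$$

We study

$$
\mathrm{FER}=\mathbb E\frac{F_T}{R_T\vee1},\qquad \mathrm{FWER}=\mathbb P(F_T\ge1),\qquad \mathrm{MR}=\frac{\mathbb EM_T}{T}.
$$

A bound on the miss rate MR excludes the gate that rejects everything. If at least $\pi T$ candidates always improve, the true evolution rate of Gao et al. (2026) is at least $1-\mathrm{MR}/\pi$.

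**Information flow.** In each round the gate adaptively chooses pool indices and runs the candidate, or any earlier solver, on those tasks. It observes only the scores. Its memory and random choices are private.

Every task on which any solver is run is *exposed* in that round. The proposer then receives a report containing $A_t$ and, for each exposed task:

- its index and full content;
- the last earlier round in which it was exposed, if any;
- the outputs and scores of the round's first paired run of the candidate and incumbent on it, if there is one.

Other runs are not reported.

**Assumption 1 ($s$-bit proposer).** There is initial information $\omega$, independent of the pool and of all validation randomness, and a state $\sigma_t\in\{0,1\}^s$ with $\sigma_1$ fixed, such that

$$
\widetilde\Theta_t=Q_t(\sigma_t,\omega),\qquad \sigma_{t+1}=U_t(\sigma_t,\omega,\text{report of round }t).
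$$

The maps $Q_t$ and $U_t$ are arbitrary measurable maps. The variable $\omega$ determines $\Theta_0$ and has no size limit. It may contain model weights, development data, random bits, and a description of $\mathcal D$. Everything retained from validation, including edits to the harness, must fit in $\sigma_t$.

An *instance* consists of a task distribution, a score function and a proposer satisfying Assumption 1. The gate knows $s,T,\varepsilon,q$, but not $\mathcal D$ or $\omega$. Let $N_{\rm FER}$ be the least $N$ for which some gate has $\mathrm{FER}\le q$ and $\mathrm{MR}\le q$ in every instance. Define $N_{\rm FWER}$ in the same way with FWER in place of FER.

We assume $s,T\ge1$, $0<\varepsilon\le1/32$ and $0<q\le1/20$, and write

$$
m=\min\{s,T\},\qquad \lambda=\log\frac{Ts}{q\varepsilon},\qquad\lambda_0=\log\frac s\varepsilon .
$$

The letters $c$ and $C$ denote positive absolute constants.

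## 4 Reweighted Evaluation with Layered Audits

RELAY has $K$ stages, each consisting of $L$ modules with disjoint data. A stage answers from its first module. Higher modules are consulted exponentially less often, so the proposer sees their tasks less often.

Assume $q\ge1/s$. For a sufficiently large absolute constant $C_0$, set

$$
\Lambda=\lceil C_0\lambda\rceil,\quad K=\lfloor\log_2T\rfloor+1,\quad \eta=\frac q{24K^2},\quad L=\Big\lceil\log_2\frac{32T}\eta\Big\rceil,\quad\tau=\frac\varepsilon{18KL},
$$

$$
\rho=\min\Big\{\tau^2\sqrt{sq},\ \frac\tau4\sqrt{\frac sm}\Big\},\quad w=\Big\lceil\frac{8L\rho}{\eta\tau^2}\Big\rceil,\quad n=\Big\lceil\frac{2^{11}\Lambda}{\tau^2}+\frac{2s/w+\Lambda^4}\rho\Big\rceil,\quad n'=\Big\lceil\frac{2^{11}\Lambda\rho}{\tau^2}\Big\rceil .
$$

We call $\rho\le\tau/4$ the *basic case* and $\rho>\tau/4$ the *reserve case*. The latter occurs only when $T<s$.

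### 4.1 A learned reuse correction

Each module owns a *fold* of $2wn$ tasks. In the reserve case it also owns $2T$ reserve batches of $n'$ tasks, two for each possible call. A reserve batch is used at most once.

A module groups its calls into *blocks* of $w$. At the start of a block it orders its fold uniformly at random. The first half forms batches $B_1,\dots,B_w$ of size $n$. The second half, $H$, is not used in this block. The module also sets a function $\psi$ to zero.

A *query* is a pair consisting of a candidate and its incumbent. We identify it with its paired score difference $\phi\in[-1,1]$. The function $\psi$ is always a linear combination of queries from the current block, and the module evaluates it on a task by rerunning those pairs.

Write $Sf$ for the average of $f$ over a set $S$, and let $g$ be $\psi$ clipped to $[-1,1]$. On the $j$th call of a block, the module returns

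$$
B_j[(1+g)\phi]+2B'_j[g\phi],\tag{1}
$$

rounded to the nearest multiple of $\tau$. Here $B'_j=B_j$ in the basic case, and $B'_j$ is the call's first reserve batch otherwise. The function $g$ takes the place of TRUST's scalar correction.

### 4.2 Audits and acceptance

An audit compares the outputs $o_\ell$ and $o_{\ell+1}$ of two neighboring modules. If they differ by more than $7\tau$, the stage makes a *correction*. With $\varsigma=\operatorname{sign}(o_\ell-o_{\ell+1})$, it sets

$$
\psi_\ell\leftarrow\psi_\ell-\varsigma\tau\phi,\qquad\psi_{\ell+1}\leftarrow\psi_{\ell+1}+\varsigma\tau\phi/2.\tag{2}
$$

In the reserve case, each corrected module then averages its new $g^2$ over the call's second reserve batch. If the average exceeds $5\rho$, it *resets* $\psi$ to zero.

**Algorithm 1 (RELAY, round $t$).**

1. For stages $i=1,\dots,K$:
   1. Call module 1 of stage $i$ on the current query to obtain $o_1$.
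   2. Select $\ell\in\{1,\dots,L-1\}$ with probability $2^{-\ell}$. With the remaining probability, skip the next step.
   3. Obtain $o_\ell$ and $o_{\ell+1}$, reusing $o_1$ if $\ell=1$. If they differ by more than $7\tau$, apply (2) and any resets.
   4. If $o_1<-(2i-1)\varepsilon/(2K)$, reject the candidate and end the round.
2. Accept the candidate.

## 5 Theoretical Analysis

We first state the guarantee for RELAY, then the lower bounds, and then the optimal pool sizes. The proofs are in the appendices.

**Theorem 1.** *Let $q\ge1/s$. RELAY uses a pool of at most*

$$
C\lambda^{13}\Big(\frac{\sqrt{s/q}}{\varepsilon^2}+\frac{\sqrt{sm}}\varepsilon\Big)
$$

*tasks. Under Assumption 1 it satisfies*

$$
\mathbb E\max_{t\le T}\frac{F_t}{R_t\vee1}\le q,\qquad\mathbb E\max_{t\le T}\frac{M_t}t\le q .
$$

The first criterion is the analogue of the supremum false discovery rate of Xu and Ramdas (2022). It gives FER control under any stopping rule, however few updates are accepted.

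The proof allows the proposer to see a fold many times. When a block starts, however, the proposer retains only $s$ bits, and $H$ stays unexposed until the block ends. This limits how many corrections each block can cause, amortized over the hierarchy. Since the audits are unpredictable, few corrections imply few wrong answers.

**Theorem 2.** *Suppose a gate in the model of Section 3 has $\mathrm{MR}\le1/20$ in every instance.*

*(a) If $\mathrm{FER}\le q$ in every instance, then $N\ge c\min\{m,\sqrt{s/q}\}/(\lambda_0\varepsilon^2)$.*

*(b) If $\mathrm{FER}\le1/20$ in every instance, then $N\ge c\min\{T/\varepsilon^2,\sqrt{sm}/\varepsilon\}$.*

*(c) If $\mathrm{FWER}\le1/20$ in every instance, then $N\ge cm/(\lambda_0\varepsilon^2)$.*

Parts (a) and (c) explain the separation. With about $N\varepsilon^2$ counters, a proposer can prepare a harmful candidate whose scores on exposed tasks have exactly the law of an improving candidate's scores. One such candidate defeats FWER control. To defeat FER control, the proposer needs a steady supply of them, and the attack prepares many at once in its limited memory. In part (b), the proposer instead remembers a region containing no exposed task and hides its losses there.

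**Theorem 3.** *In the model of Section 3, let*

$$
\mathcal N=\min\Big\{\frac m{\varepsilon^2},\ \frac{\sqrt{s/q}}{\varepsilon^2}+\frac{\sqrt{sm}}\varepsilon\Big\}.
$$

*For all $s,T\ge1$, $\varepsilon\le1/32$ and $q\le1/20$,*

$$
\frac{c\,\mathcal N}{\lambda_0}\le N_{\rm FER}\le C\lambda^{13}\mathcal N,\qquad \frac{cm}{\lambda_0\varepsilon^2}\le N_{\rm FWER}\le\frac{C\lambda m}{\varepsilon^2}.
$$

For fixed $q$ and $T\ge\varepsilon^{-2}$, there are four regimes, shown without logarithmic factors.

| Proposer memory | $N_{\rm FER}$ | $N_{\rm FWER}$ |
|---|---|---|
| $s\le\varepsilon^{-2}$ | $\sqrt s/\varepsilon^2$ | $s/\varepsilon^2$ |
| $\varepsilon^{-2}\le s\le T$ | $s/\varepsilon$ | $s/\varepsilon^2$ |
| $T\le s\le T/\varepsilon^2$ | $\sqrt{sT}/\varepsilon$ | $T/\varepsilon^2$ |
| $s\ge T/\varepsilon^2$ | $T/\varepsilon^2$ | $T/\varepsilon^2$ |

As $q$ decreases to $1/s$, the FER rate rises to the FWER rate. The last result shows that the saving requires holding some tasks back.

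**Theorem 4.** *Let $T\ge10$ and $s\ge C\lambda_0$. Suppose that, in every instance, a gate exposes its whole pool within $\lfloor T/2\rfloor$ rounds with probability at least $0.95$, and has $\mathrm{FER}\le1/20$ and $\mathrm{MR}\le1/20$. Then $N\ge cs/(\lambda_0\varepsilon^2)$. This holds even if the gate can read the pool tasks and the candidates' descriptions.*

TRUST draws at least one task uniformly from the pool in each round, so it meets the exposure condition when $\lfloor T/2\rfloor\ge N\log(20N)$. The bound then holds for every $\beta$, every betting strategy, and every allocator whose context consists of the candidates, tasks and scores.

## 6 Conclusion and Limitations

For score-only gates facing a proposer with bounded memory that sees all evaluated tasks, we have determined the optimal pool size up to logarithmic factors. In this model FER control can need polynomially fewer tasks than FWER control, and the reuse correction can be learned from data.

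Our results are theoretical. The constants and logarithms make RELAY impractical for pools of a few hundred tasks, and rerunning earlier pairs costs additional evaluations. The gate needs an upper bound on $s$ and must keep those reruns private. Theorem 2 covers only gates that observe scores, and part (a) uses the reported exposure times. The miss rate is normalized by $T$, so protecting rare improvements requires a correspondingly small $q$. Finally, FER control does not prevent losses smaller than $\varepsilon$ from accumulating.

# Appendix

## A Proof of False Evolution Rate Control

### A.1 The potential

Draw all validation randomness in advance. This consists of an ordering for each block of each module, an audit choice for each stage and round, and execution seeds. In each block, every task of the module has $w$ independent seeds, the $j$th being for the block's $j$th query. Each seed is used at most once.

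A *point* is a task together with its $w$ seeds, and $P$ denotes its law. A query is a function of a point, and $P\phi$ is its population difference $\Delta$.

Let $\chi(z)=z^2/2$ for $|z|\le1$ and $\chi(z)=|z|-1/2$ otherwise. Then $g=\chi'(\psi)$ and $g^2\le2\chi(\psi)$. For a block with unused half $H$, let $G=H$ in the basic case and $G=P$ in the reserve case. Define

$$
\Phi(\psi)=(H-P)\psi+H\chi(\psi)+2G\chi(\psi),\qquad e(\psi,\phi)=H[(1+g)\phi]+2G[g\phi]-P\phi .
$$

The *ideal error* $e$ is the error of (1) without sampling noise. It is also the derivative of $\Phi$ in direction $\phi$. Since $\chi'$ is 1-Lipschitz and $|\phi|\le1$,

$$
\Phi(\psi+x\phi)\le\Phi(\psi)+x\,e(\psi,\phi)+\tfrac32x^2.\tag{3}
$$

**Lemma 1.** *Let $S$ consist of $k$ independent points, let $\psi$ be a fixed bounded function, let $0\le f\le b$ be fixed, and let $x>0$. Each of the following fails with probability at most $e^{-kx}$:*

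$$
\text{(a) }(S-P)\psi+S\chi(\psi)+P\chi(\psi)\ge-x,\qquad\text{(b) }Pf\le2Sf+2bx,\qquad\text{(c) }Sf\le2Pf+bx .
$$

*Proof.* Part (a) follows the method of Catoni (2012). We claim that $e^{-z-\chi(z)}\le1-z+\chi(z)$ for all $z$. For $|z|\le1$, use $(1-z+z^2/2)(1+z+z^2/2)\ge1$ and $1+y\le e^y$. For $z\ge1$, the left side is at most $e^{-3/2}$ and the right side is $1/2$. For $z\le-1$, the left side is $e^{1/2}$ and the right side is at least $5/2$.

It follows that $Pe^{-\psi-\chi(\psi)}\le\exp(-P\psi+P\chi(\psi))$. Taking the product over $S$ and applying Markov's inequality gives (a). Parts (b) and (c) follow in the same way from $e^{-z}\le1-z/2$ and $e^z\le1+2z$ on $[0,1]$, with $z=f/b$. ∎

### A.2 Replaying a block

Information about $H$ can survive in the proposer's state, in other modules, and in the exposure times. The next lemma accounts for all three.

Let $\mathcal C$ be the event that, among the first $T$ orderings of each fold, every task lies in the first half of at least one of any $\Lambda$ consecutive orderings. Then $\mathbb P(\mathcal C^c)\le2KLTwn\,2^{-\Lambda}$.

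Fix a module and one of its blocks. Let $\mathcal X$ be generated by $\omega$, all orderings and audit choices, all tasks outside $H$, and all seeds except those attached to $H$ in this block. Given $\mathcal X$, the $wn$ points of $H$ are independent with law $P$.

**Lemma 2.** *There is an $\mathcal X$-measurable list of at most $w\exp(2s+w\Lambda^4/2)$ bounded functions that, on $\mathcal C$, contains every nonzero $\psi$ formed in the block.*

*Proof.* Suppose the block's first call occurs in round $t_0$. Its *summary* consists of:

1. the round $t_0$ and the state $\sigma_{t_0}$;
2. the round $r$ and state $\sigma_r$ that produced the incumbent, or the fact that it is $\Theta_0$;
3. for each module, its number of calls before round $t_0$ and the rounds of its last $(\Lambda+1)w$ such calls, or of all of them if there are fewer;
4. for each module with an unfinished block at the start of round $t_0$, its remaining outputs in that block.

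An output, including a blank for a call that never occurs, has at most $12/\tau$ values. The logarithm of the number of summaries is therefore at most

$$
2s+2\log T+KL\big[(1+(\Lambda+1)w)\log(T+1)+w\log(12/\tau)\big]\le2s+w\Lambda^4/2,
$$

since $K$, $L$, $\log(T+1)$ and $\log(12/\tau)$ are at most $\Lambda/2$ for large $C_0$.

Given $\mathcal X$ and a summary, simulate the run from round $t_0$ until the fixed block or the run ends. Items 1 and 2 give the first query. The call counts, orderings and audit choices identify the tasks used by each call. Outputs of blocks that were unfinished at $t_0$ are read from item 4. Outputs of later blocks, including the fixed one, are computed from (1), because those blocks involve only queries from round $t_0$ onward. The outputs determine all corrections and decisions.

On $\mathcal C$, a fold task exposed before $t_0$ was last exposed in one of the calls listed in item 3. Hence all exposure times can be reconstructed. A module is called at most once per round, so no task of $H$ is exposed during the simulated rounds. The task contents and paired runs in every report are thus determined by $\mathcal X$ and the current query. The simulation can update the proposer's state and continue.

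For each possible summary, list the at most $w$ functions produced by corrections in the fixed block, discarding summaries for which the simulation is undefined. The list is $\mathcal X$-measurable. On $\mathcal C$, the actual summary reproduces the actual functions. ∎

### A.3 A good event

Let $\delta=\eta\tau2^{-L}/32$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which, for all modules and blocks:*

*(i) every output is within $\tau$ of $P\phi+e(\psi,\phi)$;*

*(ii) every $\psi$ formed satisfies $\Phi(\psi)\ge-\rho-\frac\tau2\|\psi\|_\infty$;*

*(iii) no reset increases $\Phi$.*

*Proof.* **Step 1: The potential.** Conditionally on $\mathcal X$, apply Lemma 1(a) and (b) to each function in the list of Lemma 2, with $S=H$, $x=\rho$, $f=\chi(\psi)$ and $b=\|\psi\|_\infty$. Since $wn\rho\ge2s+w\Lambda^4$, the total failure probability over modules and blocks is at most $2KLTw\,e^{-w\Lambda^4/2}$. Outside these failures and $\mathcal C^c$,

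$$
\Phi(\psi)\ge-\rho-2\rho\|\psi\|_\infty\ \ \text{(basic case)},\qquad\Phi(\psi)\ge P\chi(\psi)-\rho\ \ \text{(reserve case)}.\tag{4}
$$

This gives (ii).

**Step 2: Resets.** A second reserve batch is independent of the function tested on it. Apply Lemma 1(b) and (c) with $f=g^2$, $b=1$ and $x=\rho$. In the reserve case $n'\rho\ge\Lambda$, so the failure probability is at most $2e^{-\Lambda}$ per call.

When both inequalities hold, a reset implies $Pg^2>2\rho$. Then $\Phi(\psi)\ge0=\Phi(0)$ by (4), which gives (iii). If there is no reset, then $Pg^2\le12\rho$. Thus every call in the reserve case begins with $Pg^2\le12\rho$.

**Step 3: Sampling noise.** Consider the $j$th call of a block. Condition on all randomness except the order of the fold tasks outside $B_1,\dots,B_{j-1}$. This determines the run up to the call, including $\psi$ and $\phi$. Both $B_j$ and $H$ are uniformly random subsets of the remaining tasks.

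The function averaged over $B_j$ in (1) is $(1+3g)\phi$ or $(1+g)\phi$, and lies in $[-4,4]$. Apply Hoeffding's (1963) inequality for sampling without replacement to each subset with deviation $\tau/8$. The averages over $B_j$ and $H$ differ by more than $\tau/4$ with probability at most $4e^{-n\tau^2/2048}\le4e^{-\Lambda}$.

In the reserve case, $B'_j$ is independent of $g\phi$. If $Pg^2\le12\rho$, Bernstein's inequality and $\tau<4\rho$ give

$$
\mathbb P\big(|(B'_j-P)[g\phi]|>\tau/8\big)\le2\exp\Big(-\frac{n'\tau^2/64}{24\rho+\tau/6}\Big)\le2e^{-\Lambda}.
$$

The two sampling errors and the rounding error sum to at most $\tau/4+\tau/4+\tau/2$. This gives (i).

The total failure probability is at most $KLT(2wn2^{-\Lambda}+2we^{-w\Lambda^4/2}+8e^{-\Lambda})$. Each of $K,L,T,w,n,1/\delta$ is at most $\Lambda^Ce^{C\lambda}$, with $C$ independent of $C_0$. For large $C_0$, the total is at most $\delta$. ∎

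### A.4 A stage errs rarely

Let $\varepsilon'=\varepsilon/(2K)=9L\tau$. A stage *errs* on a query if $|o_1-P\phi|\ge\varepsilon'$.

**Lemma 4.** *For every stage and every $k$, the expected number of errors among the first $k$ queries reaching the stage is at most $\eta k$.*

*Proof.* All counts below refer to these queries.

**Step 1: Errors require disagreement.** When a query arrives, let $e_\ell$ be the ideal error that module $\ell$ would have if called. If its block has just ended, use its next block with $\psi=0$. Call link $\ell$ *bad* if $|e_\ell-e_{\ell+1}|>9\tau$.

Module $L$ is ever called with probability at most $T2^{1-L}\le\eta/16$. Until then its function $\psi$ is zero and the run is independent of its points. By Hoeffding's inequality, $|e_L|\le\tau$ for all queries, except with probability $\eta/16+2Te^{-wn\tau^2/2}\le\eta/16+\delta$.

If this holds, $\mathcal G$ holds and no link is bad, then $|o_1-P\phi|\le2\tau+9(L-1)\tau<\varepsilon'$. Let $X$ count pairs consisting of a query and a bad link. The expected number of errors is at most

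$$
\mathbb EX+k(\eta/16+2\delta).\tag{5}
$$

Let $X'$ be the sum of $2^\ell$ over those pairs in which the bad link $\ell$ is audited. The audit choice is independent of the ideal errors and of whether the query is counted. Hence $\mathbb EX'=\mathbb EX$.

**Step 2: Corrections lower the potential.** Let $V$ be the sum of $2^\ell$ over all corrections, where $\ell$ is the audited link. On $\mathcal G$, every audited bad link is corrected, so $X'\le V$. Also, every correction has $\varsigma(e_\ell-e_{\ell+1})>5\tau$.

By (3), a correction changes $2^\ell\Phi_\ell+2^{\ell+1}\Phi_{\ell+1}$ by at most

$$
2^\ell\Big(-\varsigma\tau(e_\ell-e_{\ell+1})+\tfrac94\tau^2\Big)\le-2\cdot2^\ell\tau^2 .
$$

For each block, take its function $\psi$ at the end of the block or after the last counted query, whichever is earlier. Let $\Psi$ be the sum of $2^\ell\Phi(\psi)$ over all modules $\ell$ and their started blocks. Each potential starts at zero, and resets do not increase it. Thus $\Psi\le-2\tau^2V$ on $\mathcal G$.

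**Step 3: The potential cannot fall far.** Suppose module $\ell$ receives $k_\ell$ calls. Apart from its first block, it starts at most $k_\ell/w$ blocks. The audit probabilities give $\mathbb Ek_\ell\le4k2^{-\ell}$.

For first blocks, use $\Phi(\psi)\ge(H-P)\psi$. Let $\Psi_1$ be the sum of $2^\ell(H-P)\psi$ over first blocks. The unused half of a first block has never been exposed, so its points are independent of that block's $\psi$. Therefore $\mathbb E\Psi_1=0$.

For later blocks, use Lemma 3(ii). By (2), the sum of $2^\ell\|\psi\|_\infty$ over all blocks is at most $2\tau V$. Hence, on $\mathcal G$,

$$
\Psi\ge\Psi_1-\frac\rho w\sum_\ell2^\ell k_\ell-\tau^2V,\qquad\text{and so}\qquad\tau^2X'+\Psi_1\le\frac\rho w\sum_\ell2^\ell k_\ell .
$$

On every outcome, $X',V\le2^{L-1}k$ and $|\Psi_1|\le4\tau V$. Thus $\tau^2X'+\Psi_1\le2^{L+2}\tau k$ also off $\mathcal G$. Taking expectations,

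$$
\mathbb EX\le\frac{4L\rho k}{w\tau^2}+\frac{2^{L+2}k\delta}\tau\le\frac{\eta k}2+\frac{\eta k}8 .
$$

Substitution in (5) proves the lemma. ∎

### A.5 Proof of Theorem 1

**Step 1: Uniform error fractions.** Let $E_i(k)$ count the errors of stage $i$ among its first $k$ queries, and set $Y_i=\max_{k\le T}E_i(k)/k$. Since $E_i$ is nondecreasing and $T<2^K$, Lemma 4 gives

$$
\mathbb EY_i\le\sum_{p=0}^K2^{1-p}\,\mathbb EE_i(2^p)\le4K\eta .
$$

Thus $Y=\sum_iY_i$ has $\mathbb EY\le q/6$. An improving candidate is rejected only if some stage errs. So $M_t\le tY$ for all $t$, which proves the bound on misses.

**Step 2: Harmful acceptances.** Fix $t$. Let $n_i$ count the candidates reaching stage $i$ by round $t$, and let $n_{K+1}=R_t$.

A candidate that passes stage $i$ without an error has $\Delta>-2i\varepsilon'$. Taking $i=K$ gives $F_t\le Yn_K$. For $i<K$, such a candidate also passes stage $i+1$ unless that stage errs. Therefore

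$$
n_{i+1}-n_{i+2}\le Y(n_i+n_{i+1}).\tag{6}
$$

Suppose $Y\le1/6$ and $R_t\ge1$. Since $n_1<2^K$, some $i\le K$ has $n_{i+1}\ge n_i/2$. If $i<K$, then (6) gives $n_{i+2}\ge(1-3Y)n_{i+1}\ge n_{i+1}/2$. By induction $R_t\ge n_K/2$, so $F_t\le2YR_t$.

The cases $Y>1/6$ and $R_t=0$ are immediate. In all cases $F_t/(R_t\vee1)\le6Y$, simultaneously for all $t$. Take expectations.

**Step 3: Pool size.** Since $sq\ge1$, we have $\rho\ge\tau^2$ and $1/q\le\sqrt{s/q}$. Hence $w\le C\Lambda^3\rho/(q\tau^2)\le C\Lambda^3\sqrt{s/q}$, and

$$
wn\le\frac{Cw\Lambda}{\tau^2}+\frac{w\Lambda^4}\rho+\frac{2s}\rho\le C\Lambda^7\frac{\sqrt{s/q}}{\tau^2}+\frac{8\sqrt{sm}}\tau .
$$

In the reserve case, $m=T$ and $Tn'\le C\Lambda\sqrt{sm}/\tau$. There are $KL\le\Lambda^2$ modules, and $1/\tau\le18\Lambda^2/\varepsilon$. The stated size follows. ∎

## B Proofs of the Lower Bounds

The error criteria are expectations, so a bound that holds in every instance also holds for a randomly drawn instance. We use random instances below.

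### B.1 Genuine candidates and decoys

In round $t$, the proposer has a *genuine* solver and a *decoy*. Each has a deterministic score of the form

$$
\frac{2+y(x)}4+\frac{t\varepsilon}T,\qquad y(x)\in\{-1,1\}.
$$

The initial incumbent is the genuine solver for $t=0$.

Fix an integer $1\le v\le T$, and form $W=\lfloor T/v\rfloor$ consecutive windows of $v$ rounds. Independently, each window is *quiet* with probability $1/2$ and otherwise has one uniformly chosen *attack round*. These choices belong to $\omega$. The proposer submits the decoy in an attack round if the incumbent is genuine. In all other cases it submits the genuine solver. One bit records the incumbent's type.

Both constructions below have the following properties, for some $\gamma\le1/2$.

**(D1)** The population mean of $y$ is the same number $\mu$ for all genuine solvers, and is at most $\mu$ for all decoys.

**(D2)** In each window, the probability of submitting a decoy whose mean exceeds $\mu-8\varepsilon$ is at most $1/20$.

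**(D3)** There are $\sigma$-fields $\mathcal A_t$, containing the gate's randomness and the interaction before round $t$, and counts $C_t$ with $6\gamma^2\,\mathbb E\sum_tC_t\le T/400$. Given $\mathcal A_t$, the laws of the gate's round-$t$ observations under the two possible submissions satisfy

$$
\mathrm{KL}(\text{genuine}\,\|\,\text{decoy})\le6\gamma^2\,\mathbb E[C_t\mid\mathcal A_t,\text{genuine}].
$$

**Lemma 5.** *If (D1)–(D3) hold and $\mathrm{MR}\le1/20$, then $\mathbb EF_T\ge0.15\,W$.*

*Proof.* By (D1) and the increasing offset, every genuine candidate improves. A submitted decoy with mean at most $\mu-8\varepsilon$ has $\Delta_t\le-2\varepsilon+\varepsilon=-\varepsilon$. Let $D$ count accepted decoys. By (D2), $\mathbb EF_T\ge\mathbb ED-W/20$.

Call a window *clean* if it starts with a genuine incumbent, and condition on the history at its start. Given that the window is quiet, let $p_t$ be the acceptance probability in round $t$. Let $d_t$ be the corresponding expectation of the total variation distance between the two laws in (D3).

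If $t$ is the attack round, the interaction agrees with the quiet one before $t$. The decoy is therefore accepted with probability at least $p_t-d_t$. The window's conditional expected numbers of misses and accepted decoys, $\bar M$ and $\bar D$, satisfy

$$
\bar M\ge\frac12\sum_t(1-p_t),\qquad\bar D\ge\frac1{2v}\sum_t(p_t-d_t).
$$

Thus $1\le2\bar M/v+2\bar D+\sum_td_t/v$.

A window that is not clean contains either $v$ misses or the first genuine acceptance after some accepted decoy. There are at most $M_T/v+D$ such windows. Summing over both kinds,

$$
W\le3\,\mathbb EM_T/v+3\,\mathbb ED+\frac1v\,\mathbb E\sum_{t\text{ in clean windows}}d_t .
$$

The last expectation is twice the expected sum of total variation distances over clean quiet windows. These contain at most $T/2$ rounds in expectation. By Pinsker's inequality, Cauchy–Schwarz and (D3), it is at most $2\sqrt{(T/2)(T/800)}=T/20$.

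Using $\mathbb EM_T\le T/20$ and $T/v\le2W$, we get $\mathbb ED\ge0.2W$. ∎

We will use the fact that two laws on $\{-1,1\}$ with means $x,x'\in[-\gamma,\gamma]$ have

$$
\mathrm{KL}\le\frac{(x-x')^2}{1-x'^2}\le6\gamma^2,\tag{7}
$$

because KL divergence is at most chi-square divergence.

### B.2 Proof of Theorem 2(a) and (c)

We may assume $N\le s/\varepsilon^2$, so that $\log(2N+1)\le C\lambda_0$. Set

$$
\gamma=16\varepsilon,\qquad z=4800\gamma^2N,\qquad B=320\lceil z\rceil,
$$

and suppose $z\le T$.

**Step 1: The instance.** Independently for each $t$, draw $a_t$ uniformly from $\{-1,1\}^B$. A task has independent coordinates $(b_t,\xi_t)$ for $t=0,\dots,T$. The bucket $b_t$ is uniform on $\{1,\dots,B\}$, and the sign $\xi_t$ has conditional mean $\gamma a_t(b_t)$. The genuine solver uses $y=a_t(b_t)\xi_t$, so $\mu=\gamma$.

Divide time into epochs. If $z\le1$, each round is an epoch. Otherwise each epoch has $v\lceil z/v\rceil$ rounds, except possibly the last. Let $S_t$ be the set of tasks exposed earlier in the epoch of round $t$.

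The decoy uses $y=a'_t(b_t)\xi_t$, where $a'_t$ is drawn from the posterior law of $a_t$ given the values of $(b_t,\xi_t)$ on $S_t$. This posterior is a product over buckets. Its odds in a bucket are $((1+\gamma)/(1-\gamma))^h$, where $h$ is the sum of $\xi_t$ over that bucket's tasks in $S_t$.

The proposer therefore needs $B$ counters for each attack round in the current epoch. The reported exposure times let it count each task once. Its sampling randomness and the vectors $a_t$ belong to $\omega$. If $z\le1$, no counters are needed. Otherwise its memory is at most

$$
1+\lceil z/v\rceil B\lceil\log_2(2N+1)\rceil\le C\lambda_0(z+z^2/v).\tag{8}
$$

Let $\mathcal A_t$ be generated by the gate's randomness and, for rounds before $t$, the attack indicators, sign vectors, sampling randomness and coordinates of all pool tasks. It determines $S_t$ and the scores of every earlier solver on the whole pool. The round-$t$ coordinates, sign vector and sampling randomness are independent of $\mathcal A_t$.

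**Step 2: Decoys are usually harmful.** The decoy has mean $\gamma r$, where $r=B^{-1}\sum_ba_t(b)a'_t(b)\in[-1,1]$. This gives (D1).

Condition on $\mathcal A_t$ and the buckets. Suppose bucket $b$ contains $k$ tasks of $S_t$, and let $p_\pm$ be the two possible laws of their signs. The true sign and its posterior draw are conditionally independent and identically distributed, so

$$
\mathbb E[a_t(b)a'_t(b)]=\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\sum(\sqrt{p_+}-\sqrt{p_-})^2=2\big(1-(1-\gamma^2)^{k/2}\big)\le2k\gamma^2 .
$$

Hence $\mathbb Er\le2N\gamma^2/B\le1/4$. The buckets are conditionally independent, so $\operatorname{Var}r\le1/B$. Chebyshev's inequality gives $\mathbb P(r>1/2)\le16/B\le1/20$. This is (D2).

**Step 3: Exposed tasks reveal nothing.** The vectors $a_t$ and $a'_t$ have the same joint law with the round-$t$ coordinates on $S_t$. So the values of $y$ on $S_t$ have exactly the same law for both solvers. We may give all these values to the gate.

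Outside $S_t$, the genuine values are independent with mean $\gamma$. Given $a_t$, $a'_t$ and the data on $S_t$, the decoy values are independent with mean $\gamma r$. Let $C_t$ count the tasks outside $S_t$ on which the gate runs the candidate in round $t$. Convexity of KL divergence, the chain rule for adaptive sampling, and (7) give the divergence bound in (D3).

Each task contributes to $\sum_tC_t$ at most once per epoch, and there are at most $2T/z$ epochs. Thus $6\gamma^2\sum_tC_t\le12\gamma^2NT/z=T/400$, which completes (D3).

**Step 4: The window length.** For part (a), take $v=\min\{T,\lfloor1/(20q)\rfloor\}$. Since $z\le T$, the bound (8) is at most $C\lambda_0(z+qz^2)$. If $N<c\min\{m,\sqrt{s/q}\}/(\lambda_0\varepsilon^2)$ with $c$ small, then $z\le T$ and the proposer fits in $s$ bits. Lemma 5 gives

$$
\mathrm{FER}\ge\mathbb EF_T/T\ge0.075/v\ge1.5q,
$$

a contradiction.

For part (c), take $v=T$. Then (8) is at most $C\lambda_0z$, so the construction is available when $N<cm/(\lambda_0\varepsilon^2)$. There is at most one decoy, and Lemma 5 gives $\mathrm{FWER}=\mathbb EF_T\ge0.15$, a contradiction. ∎

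### B.3 Proof of Theorem 2(b)

For $s=1$, the claim is $N\ge c/\varepsilon$ and follows from part (a). Let $s\ge2$, and suppose $N<c\min\{T/\varepsilon^2,\sqrt{sm}/\varepsilon\}$. Set

$$
s'=\min\{s-1,40N\},\qquad\gamma=640\varepsilon N/s',\qquad v=1 .
$$

For small $c$, we have $\gamma\le1/2$ and $60\gamma^2s'\le T$. Indeed, if $s'=40N$, then $\gamma=16\varepsilon$ and we use $N<cT/\varepsilon^2$. Otherwise $s'\ge s/2$, and we use $N<cs/\varepsilon$ and $N<c\sqrt{sT}/\varepsilon$.

A task has a label uniform on $\{1,\dots,40N\}$ and, independently, a uniform variable $u_t\in[0,1]$ for each round. Call the first $s'$ labels *watched*. With $s'$ bits, the proposer marks each watched label that has appeared on an exposed task.

The genuine solver sets $y=1$ exactly when $u_t\le1/2$, so $\mu=0$. The decoy lowers this threshold to $(1-\gamma)/2$ on watched labels that are still unmarked. Property (D1) is immediate.

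The expected number of pool tasks with watched labels is $s'/40$. By Markov's inequality, with probability at least $0.95$ there are at most $s'/2$ of them. On that event, every decoy has mean at most $-\gamma s'/(80N)=-8\varepsilon$. This is (D2).

Let $\mathcal A_t$ contain the gate's randomness, all pool labels, and the uniform variables and attack indicators of earlier rounds. The two solvers can differ only on tasks that have a watched label and have never been exposed. Let $C_t$ count such tasks exposed in round $t$. The chain rule and (7) give the divergence bound in (D3), and

$$
6\gamma^2\,\mathbb E\sum_tC_t\le6\gamma^2s'/40\le T/400 .
$$

Lemma 5 gives $\mathrm{FER}\ge0.15$, a contradiction. ∎

### B.4 Proof of Theorem 4

Suppose $N<cs/(\lambda_0\varepsilon^2)$. Use one sign vector $a$ and one pair of coordinates $(b,\xi)$ from Appendix B.2, with $\gamma=16\varepsilon$ and $B=320\lceil\gamma^2N\rceil$. Let $\Theta_0$ have score zero.

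For the first $\lfloor T/2\rfloor$ rounds, the proposer submits $\Theta_0$ and adds each newly exposed task to its counters. It then freezes the counters and draws $a'$ as before. This gives a genuine solver and a decoy, with scores $(2+a(b)\xi)/4$ and $(2+a'(b)\xi)/4$.

The proposer orders the two at random and submits the first until it is accepted. Afterward it always submits whichever is not the incumbent. This takes $B\lceil\log_2(2N+1)\rceil+2\le s$ bits.

Consider the ideal run in which $a'$ is drawn using the whole pool. It can be coupled to agree with the actual run with probability at least $0.95$. Given the pool, $a$ and $a'$ are independent and identically distributed. Which solver is genuine is therefore a fair coin, independent of the pool, the ordered pair of descriptions, and all the gate's decisions.

Let $T_2=\lceil T/2\rceil$. In the last $T_2$ rounds, all but at most one of the rounds with incumbent $\Theta_0$ are misses. In each remaining round, the gate rejects the genuine solver or accepts the decoy with probability $1/2$. The expected number of these wrong decisions is at least $(T_2-1)/2$.

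By Step 2 of Appendix B.2, the genuine solver is better by at least $2\varepsilon$ with probability at least $0.95$. When this holds and the two runs agree, each wrong decision is counted by $M_T+F_T$. Hence

$$
\mathrm{MR}+\mathrm{FER}\ge\frac{(T_2-1)/2-0.1T_2}T\ge0.15
$$

for $T\ge10$, a contradiction. ∎

## C Proof of the Optimal Pool Sizes

We prove Theorem 3. Consider two gates that accept when an average paired difference exceeds $-\varepsilon/2$. If every average is within less than $\varepsilon/2$ of its population value, then $F_T=M_T=0$.

The first gate uses $\lceil8\varepsilon^{-2}\log(2T/q)\rceil$ new tasks in each round. By Hoeffding's inequality, it fails with probability at most $q$.

The second uses the whole pool in each round, with new execution seeds. Given $\omega$, the pair in a given round takes at most $T4^s$ values. The failure probability is at most $2T^24^se^{-N\varepsilon^2/8}$, which is at most $q$ for $N=\lceil C\lambda s/\varepsilon^2\rceil$.

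The better of the two gates gives $N_{\rm FER}\le N_{\rm FWER}\le C\lambda m/\varepsilon^2$. If $q<1/s$, then $\mathcal N=m/\varepsilon^2$ and this is the required upper bound. If $q\ge1/s$, combine it with Theorem 1.

Theorem 2(c) is the lower bound for $N_{\rm FWER}$. Finally,

$$
\mathcal N\le\frac{\min\{m,\sqrt{s/q}\}}{\varepsilon^2}+\min\Big\{\frac T{\varepsilon^2},\frac{\sqrt{sm}}\varepsilon\Big\},
$$

so parts (a) and (b) of Theorem 2 give the lower bound for $N_{\rm FER}$. ∎
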